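\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}_I}
\newcommand{\Err}{\mathcal{E}_I}
\newcommand{\Rad}{\sum_{y\in\Y}\mathfrak{R}_n(\mathcal{G}_y)}

\title{A Short Proof of the Error Bounds for\\ Q\&A Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answering a question about a few classes is often easier than naming the class of an instance.
Kawamoto and Uchida studied two annotation procedures of this kind and bounded the classification error of learning from the resulting Q\&A labels.
We give one short, self-contained proof of both bounds.
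The loss is shown to be unbiased by looking at two classes at a time, and the error is controlled by a single supermartingale.
The proof uses neither the label generative model, McDiarmid's inequality, a ghost sample, nor Khintchine's inequality.
We also show that one printed constant contains a sign error, and determine exactly when the printed version is valid.
\end{abstract}

\section{Introduction}

When there are many classes, an annotator can be shown a small random set of them and asked a question about that set.
\citet{ku}, cited below as KU, considered two such questions: which class in the set is correct (which-one-type), and whether the correct class lies in the set (is-in-type).
For each type they constructed an unbiased loss.
Their main result, Theorems 4 and 6 of KU, bounds the classification error of the empirical minimizer of this loss and implies statistical consistency.

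Their proof is carried out separately for the two types.
It derives the distribution of the label, inverts it by binomial identities, and splits the Rademacher complexity of the resulting loss into classwise terms.
It then uses McDiarmid's inequality, symmetrization with a ghost sample, and the vector contraction inequality.
The first and third of these tools each require an induction over the sample, and the third also rests on Khintchine's inequality with its sharp constant.

This paper replaces that chain with three elementary steps.
First, the loss gives each wrong class a weight of mean zero, so there is nothing to invert.
Second, a four-line inequality exchanges one centered loss term directly for a random linear function of the scores.
Third, making these exchanges in order produces a supermartingale that starts at the complexity term and ends above the error.
The only auxiliary fact is Hoeffding's lemma, whose proof we recall.
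The resulting bound is stronger than both original bounds.

One point about the statement needs care.
A polynomial in Theorem 4 of KU ends in $-1$, whereas throughout their proof it ends in $+1$.
Our main argument gives the $+1$ version for all parameters.
Separately, we prove the printed version unless the question lists all classes but one, and show that it is false in that case.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} fixes notation.
Section \ref{sec:form} describes both procedures as random partitions.
Section \ref{sec:analysis} states the error bounds, and Section \ref{sec:concl} concludes.
Appendix A contains the proof, and Appendix B deals with the misprint.

\section{Related Work}\label{sec:related}

Unbiased losses have been constructed for complementary labels \citep{ishida}, multiple complementary labels \citep{feng}, and candidate labels \citep{katsura}.
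\citet{chiang} unify many such constructions through matrices that undo the label corruption.
The which-one protocol was also studied by \citet{wei}, and the is-in protocol by \citet{su}.
These two papers average within each group of answers, so their estimators differ from those of KU.
We know of no other proof of the bounds of KU.

Reporting a random set that contains the true value is also a privacy mechanism \citep{wangding}.
The way we verify unbiasedness, by correcting one inclusion indicator at a time, is the familiar calculation for randomized response \citep{warner,wang}.

The standard route from an unbiased loss to an error bound combines bounded differences \citep{mcdiarmid}, symmetrization \citep[see][]{bartlett}, and contraction.
The argument closest to ours is the proof of vector contraction by \citet{maurer}, which extends that of \citet{meir}.
From them we take the device of writing two suprema as one supremum over pairs and then removing an absolute value by symmetry.
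Filling in unseen observations with random signs is the random playout of online learning \citep{rakhlin}, and our last step is the exponential moment method of \citet{hoeffding} and \citet{azuma}.

The saving here comes from applying the two-supremum device to the centered loss itself.
Symmetrization then disappears as a separate step, and contraction and concentration share one induction.

\section{Preliminary}\label{sec:prelim}

\subsection{Multiclass Classification}

Let $(X,Y)$ be an instance and its ordinary label, where $Y\in\Y=\{1,\dots,K\}$ and $K\ge2$.
Write $P(y|x)=\Pr\{Y=y\mid X=x\}$.
Let $\F$ be a set of score functions $f:\mathcal{X}\to\mathbb{R}^K$, and let the loss satisfy $0\le\Lo(f(x),y)\le C_L$ for all $f\in\F$, $x$ and $y$.
The classification risk is $R(f)=\E\,\Lo(f(X),Y)$, and $f^*$ minimizes it over $\F$.

For the coordinate classes $\mathcal{G}_y=\{f_y:f\in\F\}$, put
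\[
\mathfrak{R}_n(\mathcal{G}_y)=\E\sup_{g\in\mathcal{G}_y}\frac1n\sum_{i=1}^n\sigma_i g(x_i),
\]
where the $x_i$ are independent copies of $X$ and the $\sigma_i$ are independent uniform signs $\pm1$.
We adopt the usual measurability convention, left implicit in KU, that suprema over $\F$ can be taken over a fixed countable subset containing $f^*$.

\subsection{Hoeffding's Lemma}

If a random variable $V$ takes values in an interval of length $2b$, then
\begin{equation}\label{eq:hoeffding}
\E e^{tV}\le\exp\bigl(t\,\E V+t^2b^2/2\bigr)\qquad(t\in\mathbb{R}).
\end{equation}
Indeed, $\psi(t)=\log\E e^{tV}$ has $\psi(0)=0$ and $\psi'(0)=\E V$.
Moreover, $\psi''(t)$ is the variance of $V$ under the law reweighted by $e^{tV}$, so it is at most $b^2$.

\section{Formulation of Q\&A Labeling}\label{sec:form}

\subsection{Questions as Random Partitions}

Fix $1\le I\le K-1$.
The question class set $Q$ is a uniformly random $I$-element subset of $\Y$, independent of $(X,Y)$.
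It partitions $\Y$ as follows.
\begin{description}
\item[Which-one-type:] the blocks are $\Y\setminus Q$ and the singletons $\{y\}$ with $y\in Q$.
\item[Is-in-type:] the blocks are $\Y\setminus Q$ and $Q$.
\end{description}
In both cases, the Q\&A label $\widetilde Y$ is the block that contains $Y$.

Let $s$ be the probability that two given distinct classes fall in different blocks.
A which-one question separates them unless both lie outside $Q$.
An is-in question separates them when exactly one lies in $Q$.
Hence
\begin{equation}\label{eq:s}
s=\begin{cases}
1-\dfrac{(K-I)(K-I-1)}{K(K-1)}=\dfrac{I(2K-I-1)}{K(K-1)}&\text{(which-one)},\\[3mm]
\dfrac{2I(K-I)}{K(K-1)}&\text{(is-in)}.
\end{cases}
\end{equation}

\subsection{Generative Model}

The error analysis does not need the distribution of $\widetilde Y$.
We record it because the partition gives it immediately.

\begin{theorem}[KU, Theorems 1 and 2]\label{thm:gen}
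For every $\tilde y\subset\Y$,
\[
\Pr\{\widetilde Y=\tilde y\mid X=x\}=\pi(\tilde y)\sum_{y\in\tilde y}P(y|x),
\]
where
\[
\pi(\tilde y)=\tbinom KI^{-1}\mathbf 1(|\tilde y|=K-I)+
\begin{cases}
\frac IK\,\mathbf 1(|\tilde y|=1)&\text{(which-one)},\\[1mm]
\tbinom KI^{-1}\mathbf 1(|\tilde y|=I)&\text{(is-in)}.
\end{cases}
\]
\end{theorem}

KU give the contributions of the two answers separately.
They must be added when the two label sizes coincide.

\section{Analysis}\label{sec:analysis}

\subsection{A Bound for Both Types}

Put $c=(1-s)/s$ and define
\begin{equation}\label{eq:loss}
\Lt(f(x),\tilde y)=\sum_{y\in\tilde y}\Lo(f(x),y)-c\sum_{y\notin\tilde y}\Lo(f(x),y).
\end{equation}
By Eq.\ \eqref{eq:s}, the values of $c$ for the two types are
\[
\frac{(K-I)(K-I-1)}{I(2K-I-1)}\qquad\text{and}\qquad\frac{2I^2+K^2-K(2I+1)}{2I(K-I)},
\]
so these are exactly the losses of KU.

\begin{theorem}[KU, Theorems 3 and 5]\label{thm:risk}
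For both types and every $f\in\F$,
\[
\E[\Lt(f(X),\widetilde Y)\mid X,Y]=\Lo(f(X),Y).
\]
In particular, $R(f)=\E\,\Lt(f(X),\widetilde Y)$.
\end{theorem}

Let $z_i=(x_i,\tilde y_i)$, $1\le i\le n$, be independent copies of $(X,\widetilde Y)$.
Let $\hat f$ minimize $\widehat R(f)=\frac1n\sum_i\Lt(f(x_i),\tilde y_i)$ over $\F$, and let $\Err=R(\hat f)-R(f^*)$ be its classification error.
As in the statements of KU, $\rho$ is a Lipschitz coefficient of $\Lt$ in its first argument.
Any $\ell_p$ norm with $1\le p\le\infty$ may be used.
Finally, let
\[
W=\max_{\tilde y}\bigl\{|\tilde y|+c\,(K-|\tilde y|)\bigr\}
\]
be the largest total absolute weight in Eq.\ \eqref{eq:loss}, over the labels that can occur.

\begin{theorem}\label{thm:main}
For both types and every $0<\delta<1$, with probability at least $1-\delta$,
\[
\Err\le 2K\rho\Rad+WC_L\sqrt{\frac{2\log(1/\delta)}{n}}.
\]
\end{theorem}

Thus $R(\hat f)\to R(f^*)$ in probability whenever each $\mathfrak{R}_n(\mathcal{G}_y)$ tends to zero.

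\subsection{Which-one-type Q\&A Labeling}

Define
\[
B_\pm=\frac{(K-I)\bigl(K^2+(I-2)K-I^2\pm1\bigr)}{I(2K-I-1)}.
\]

\begin{corollary}[KU, Theorem 4]\label{cor:which}
For the which-one-type and $0<\delta\le1$, with probability greater than $1-\delta$,
\[
\Err\le\frac{4\sqrt2\,\rho K^2(K-1)}{I(2K-I-1)}\Rad+B_+C_L\sqrt{\frac{2\log(2/\delta)}{n}}.
\]
\end{corollary}

This is the inequality with which the proof in KU ends.
Their statement prints $B_-$ instead, and the next theorem settles that version.

\begin{theorem}\label{thm:sign}
If $I\le K-2$, Corollary \ref{cor:which} remains true with $B_-$ in place of $B_+$.
If $I=K-1$, the version with $B_-$ is false for every $K\ge2$.
\end{theorem}

\subsection{Is-in-type Q\&A Labeling}

\begin{corollary}[KU, Theorem 6]\label{cor:isin}
For the is-in-type and $0<\delta\le1$, with probability greater than $1-\delta$,
\[
\Err\le\frac{\sqrt2\,\rho K^2(K-1)}{I(K-I)}\Rad+\frac{K(K-1)}{2\min(I,K-I)}C_L\sqrt{\frac{2\log(2/\delta)}{n}}.
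\]
\end{corollary}

\section{Conclusion}\label{sec:concl}

Both error bounds for Q\&A label learning follow from a calculation with two classes and one induction over the sample.
The form of the question enters only through the separation probability $s$ and the possible label sizes.
Theorems \ref{thm:risk} and \ref{thm:main} therefore hold, with the same proofs, for any random partition that is independent of the data and separates every pair of classes with the same positive probability.

\section*{Appendix A: Proof of the Error Bounds}

\subsection*{Proof of Theorem \ref{thm:gen}}

We have $\widetilde Y=\tilde y$ exactly when $\tilde y$ is a block and $Y\in\tilde y$.
The first event depends only on $Q$ and has probability $\pi(\tilde y)$. \qed

\subsection*{Proof of Theorem \ref{thm:risk}}

Condition on $(X,Y)$.
In Eq.\ \eqref{eq:loss}, the class $Y$ always has weight $1$.
Any other class has weight $-c$ with probability $s$ and weight $1$ otherwise.
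Its mean weight is therefore $1-s-cs=0$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

We may assume that $C_L>0$ and that the complexities are finite.
Put $b=WC_L$ and $\lambda=K\rho$.
Let $z=(x,\tilde y)$ be a copy of $(X,\widetilde Y)$, and let $\sigma$ be an independent uniform vector in $\{\pm1\}^K$.
Define
\begin{gather*}
h_f(z)=\Lt(f(x),\tilde y)-\Lt(f^*(x),\tilde y),\\
\Delta(f)=\E h_f-h_f(z),\qquad
\Gamma(f)=2\lambda\langle\sigma,f(x)-f^*(x)\rangle.
\end{gather*}
Then $|h_f|\le b$ by Eq.\ \eqref{eq:loss}, and $\E h_f=R(f)-R(f^*)$ by Theorem \ref{thm:risk}.

Every $v\in\mathbb{R}^K$ satisfies $v_y=\E_\sigma[\sigma_y\langle\sigma,v\rangle]$, so $\|v\|_p\le\|v\|_1\le K\,\E_\sigma|\langle\sigma,v\rangle|$.
The Lipschitz condition thus gives
\begin{equation}\label{eq:lip}
h_f(z)-h_g(z)\le\tfrac12\,\E_\sigma|\Gamma(f)-\Gamma(g)|\qquad(f,g\in\F).
\end{equation}

\begin{lemma}\label{lem:swap}
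For every $A:\F\to\mathbb{R}$ with $A(f^*)=0$,
\[
\E\sup_\F(A+\Delta)\le\E\sup_\F(A+\Gamma).
\]
\end{lemma}

\begin{proof}
Each expression under a supremum below vanishes at $f^*$, so all expectations exist in $[0,\infty]$.
Split $A(f)+\Delta(f)$ into $\frac12A(f)+\E h_f$ and $\frac12A(f)-h_f(z)$.
Using $\sup\E\le\E\sup$ in both inequalities, and Eq.\ \eqref{eq:lip} in the second, we obtain
\begin{align*}
\E\sup(A+\Delta)
&\le\E\sup_f\bigl\{\tfrac12A(f)+h_f(z)\bigr\}+\E\sup_g\bigl\{\tfrac12A(g)-h_g(z)\bigr\}\\
&=\E\sup_{f,g}\bigl\{\tfrac12A(f)+\tfrac12A(g)+h_f(z)-h_g(z)\bigr\}\\
&\le\tfrac12\,\E\sup_{f,g}\bigl\{A(f)+A(g)+|\Gamma(f)-\Gamma(g)|\bigr\}\\
&=\tfrac12\,\E\sup(A+\Gamma)+\tfrac12\,\E\sup(A-\Gamma).
\end{align*}
In the last step, the absolute value can be dropped because $f$ and $g$ can be interchanged.
The final two terms are equal because $\sigma$ and $-\sigma$ have the same law.
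\end{proof}

Give each observation $z_j$ its own independent sign vector $\sigma_j$, and let $\Delta_j$ and $\Gamma_j$ be the corresponding functions.
For $0\le i\le n$, set
\[
V_i=\E\Bigl[\,\sup_\F\Bigl(\sum_{j\le i}\Delta_j+\sum_{j>i}\Gamma_j\Bigr)\Bigm|z_1,\dots,z_i\Bigr]\ge0.
\]
The two ends of this sequence satisfy
\begin{equation}\label{eq:ends}
V_0\le2\lambda n\Rad,\qquad V_n\ge\sum_{j=1}^n\Delta_j(\hat f)\ge n\Err.
\end{equation}
For $V_0$, take the supremum in each coordinate separately, noting that the terms in $f^*$ average to zero over the signs.
For $V_n$, use $\widehat R(\hat f)\le\widehat R(f^*)$.

Now fix $z_1,\dots,z_{i-1}$.
The function $A=\sum_{j<i}\Delta_j+\sum_{j>i}\Gamma_j$ is independent of $(z_i,\sigma_i)$, and
\[
V_i=\E[\sup(A+\Delta_i)\mid z_i],\qquad V_{i-1}=\E\sup(A+\Gamma_i).
\]
Lemma \ref{lem:swap}, applied for each value of $A$, gives $\E_{z_i}V_i\le V_{i-1}$.
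In particular, all $V_i$ are almost surely finite.
Changing $z_i$ changes each $\Delta_i(f)$ by at most $2b$, so $V_i$ stays in an interval of length $2b$.
By Eq.\ \eqref{eq:hoeffding}, for $t>0$,
\begin{equation}\label{eq:step}
\E[e^{tV_i}\mid z_1,\dots,z_{i-1}]\le\exp\bigl(tV_{i-1}+t^2b^2/2\bigr).
\end{equation}
Iterating gives $\E e^{t(V_n-V_0)}\le e^{nt^2b^2/2}$.
With $\varepsilon=\sqrt{2\log(1/\delta)/n}$ and $t=\varepsilon/b$, Markov's inequality yields
\[
\Pr\{V_n>V_0+nb\varepsilon\}\le e^{-n\varepsilon^2/2}=\delta.
\]
Together with Eq.\ \eqref{eq:ends}, this proves the theorem. \qed

\subsection*{Proof of Corollaries \ref{cor:which} and \ref{cor:isin}}

Apply Theorem \ref{thm:main} with $\delta/2$.
The first coefficients in the corollaries equal $4\sqrt2K\rho/s$ and $2\sqrt2K\rho/s$, and both are at least $2K\rho$.
Which-one labels have size $1$ or $K-I$, so
\[
W\le K-I+(K-1)c=B_+.
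\]
Is-in labels have size $I$ or $K-I$, and $1+c=1/s$, so
\[
W\le\frac{\max(I,K-I)}{s}=\frac{K(K-1)}{2\min(I,K-I)}.
\]
This proves both corollaries. \qed

\paragraph{Remark.}
KU define $\rho$ through $\Lt$, but their contraction step uses it as a Euclidean Lipschitz coefficient of $\Lo$.
The corollaries also hold under that reading, in which $\Lt$ has coefficient $W\rho$.
The inequality $\|v\|_2\le\sqrt2\,\E_\sigma|\langle\sigma,v\rangle|$ of \citet{szarek} then gives Eq.\ \eqref{eq:lip} with $\lambda=\sqrt2W\rho$.
The rest of the proof is unchanged, and $2\lambda\le2\sqrt2K\rho/s$ because $W\le K/s$.
Szarek's inequality is used only in this remark.

\section*{Appendix B: The Misprinted Constant}

\subsection*{Proof of Theorem \ref{thm:sign}}

Put $m=K-I$ and $D=I(2K-I-1)\ge2m$.
Then $c=m(m-1)/D$ and $W=\max\{1+(K-1)c,\ m+Ic\}$.
Hence
\[
B_+-B_-=2m/D,\qquad B_+-W=(m-1)\min(1,c).
\]

\paragraph{The case $I\le K-3$.}
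Here $m\ge3$, so $2m/D\le\min(1,c)$.
Thus $W\le B_-$, and Theorem \ref{thm:main} applies.

\paragraph{The case $I=K-2$.}
Here $K\ge3$, $s\ge2/3$, $B_-=2+(K-3)c\ge2$, and $W=2+2/(K+1)\le5/2$.
Rescale the loss so that $C_L=1$, and keep the notation of Appendix A with $\lambda=K\rho$.
Since $e<2\sqrt2$, it suffices to prove
\[
\Pr\Bigl\{\Err>2e\lambda\Rad+2\varepsilon\Bigr\}\le\delta
\]
and then halve $\delta$.
As $\Err\le1$, we may assume $\varepsilon\le1/2$.

Replace every $\Gamma_j$ by $e\Gamma_j$ in the definitions of $V_i$ and $A$.
This multiplies the bound on $V_0$ by $e$ and leaves $V_n$ unchanged.
It remains to prove Eq.\ \eqref{eq:step} with $2$ in place of $b$, for $t=\varepsilon/2\le1/4$.
We may take $\F$ finite, because the resulting tail bound for $V_n$ passes to increasing unions of finite subsets containing $f^*$.

Given $(X,Y)$, put $d_y=\Lo(f(X),y)-\Lo(f^*(X),y)\in[-1,1]$.
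Then $h_f$ has conditional mean $d_Y$ and equals a constant plus $s^{-1}\sum_{y\in\widetilde Y\setminus\{Y\}}d_y$.
This sum has one term with probability $2/K$ and is otherwise empty.
Therefore
\[
\E\Delta(f)^2\le\E h_f^2\le1+\frac{2}{Ks^2}\le\frac52.
\]

Fix $z_1,\dots,z_{i-1}$, let $f_A$ maximize $A$, and put
\[
a=\E\sup A,\qquad T=V_i-a,\qquad U=\E[\Delta_i(f_A)\mid z_i].
\]
Since $A$ is independent of $z_i$, we have $\E U=0$ and $\E U^2\le5/2$.
Also $U\le T\le W+1<4$, so $e^{tT}\le e^{tU}+et(T-U)$ by the mean value theorem.
Using $e^u\le1+u+\frac45u^2$ for $u\le1$, we get
\[
\E e^{tT}\le1+2t^2+et\,\E T\le\exp(2t^2+et\,\E T).
\]
Lemma \ref{lem:swap} and the identity $e(A+\Gamma_i)=(A+e\Gamma_i)+(e-1)A$ give
\[
e\,\E T\le e\,\E\sup(A+\Gamma_i)-ea\le\E\sup(A+e\Gamma_i)-a=V_{i-1}-a.
\]
The last two displays yield $\E e^{tV_i}\le\exp(tV_{i-1}+2t^2)$, as required.

\paragraph{The case $I=K-1$.}
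Now $\widetilde Y=\{Y\}$, $c=0$, and $B_-=1-2/(K(K-1))<1$.
Choose $\eta\in(0,1)$ so small that $B_-\sqrt{-\log(1-\eta^2)}<\eta$.
Let $\mathcal{X}$ be a single point, and let classes $1$ and $2$ have probabilities $(1+\eta)/2$ and $(1-\eta)/2$.
Let $\F$ consist of the first two standard basis vectors, with $\Lo(v,y)=|1-v_y|$.
Then $C_L=\rho=1$ and $\mathfrak{R}_n(\mathcal{G}_y)\le n^{-1/2}$.

For $n=2k+1$, we have $\Err=\eta$ whenever class $2$ is in the majority.
This has probability at least
\[
\binom nk2^{-n}(1+\eta)^k(1-\eta)^{k+1}\ge\frac{(1-\eta)(1-\eta^2)^k}{n+1}=:\delta_n.
\]
At $\delta=\delta_n$, the printed bound tends to $B_-\sqrt{-\log(1-\eta^2)}<\eta$ as $n\to\infty$.
For large odd $n$, it therefore holds with probability at most $1-\delta_n$, contrary to the printed claim. \qed

\end{document}
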